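\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[mathscr]{eucal}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{{\mathbb R}}
\def\bS{{\mathbb S}}
\def\bD{{\mathbb D}}
\def\bL{{\mathbb L}}
\def\bF{{\mathbb F}}
\def\bE{{\mathbb E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\sL{\mathscr{L}}
\def\Dom{\operatorname{Dom}}

\begin{document}

\title[Density estimation with an unknown operator]
{Density estimation on the sphere with an unknown operator, and Gaussian heat kernels that change sign}
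\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel density estimators on metric spaces are built from a self-adjoint operator whose heat kernel has Gaussian bounds, is H\"older continuous of some order $\alpha$, and integrates to one. We study what can be achieved on the sphere $\bS^2$ when this operator is unknown. For densities of H\"older regularity $s>2$ relative to the operator, and for $\bL^p$ loss with $1\le p<\infty$, we find the best exponent of convergence that is valid for all values of the structural constants. It does not depend on $s$, one estimator attains it up to logarithms, and it is discontinuous in $\alpha$. For the mean integrated squared error the rate is $n^{-1/2}$ if $\alpha\ge1/2$ and $n^{-\alpha/(1+\alpha)}$ if $\alpha<1/2$. The lower bounds allow an arbitrarily small loss in the exponent, and the structural constants depend on that loss. The jump is caused by operators that are not diffusions. For every $\alpha<1/2$ we construct an operator on the round sphere which satisfies all the assumptions and is uniformly elliptic in divergence form off a Cantor set of zero area, but whose heat kernel changes sign.
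\end{abstract}


\maketitle

\section{Introduction}\label{Introduction}

Epicentres of earthquakes, arrival directions of cosmic rays and many other observations are points of the sphere $\bS^2$. Distances and areas on the sphere are known exactly. The mechanism that spreads the observations usually is not. The crust of the Earth, for instance, is far from homogeneous, and a density which is very regular relative to such a medium may look rough in geographic coordinates.

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\bS^2$. Kernel and needlet estimators of $f$ were studied by \cite{HWC} and \cite{BKMP}. A more flexible theory rests on the setting of \cite{CKP} and \cite{KP}, where regularity is measured by an operator $L$; see \cite{CaKPi,CGKPP,CGP}. Our starting point is the paper of \cite{CGW}. In dimension two it gives the mean squared error $n^{-s/(s+1)}$ for densities with H\"older regularity $s$ relative to $L$. This bound is uniform over all operators with the same structural constants. The estimator, however, is a spectral multiplier of $L$, so it can be computed only when $L$ is known.

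The recent minimax results of \cite{KN} and \cite{BK} also take the operator or the domain as given. \cite{BH} showed that the usual rates can survive when the data lie on an unknown smooth submanifold. Here the space is known and the operator is not. We work in the following setting.

\vspace{0.2cm}

I. The space is $\bS^2$, with the geodesic distance $\rho$ and the area measure $\mu$.

\vspace{0.2cm}

II. For $0<\alpha\le1$ and $\Lambda\ge1$, let $\sL(\alpha,\Lambda)$ be the set of non-negative self-adjoint operators $L$ on $\bL^2(\bS^2)$ for which $P_t=e^{-tL}$ has a real symmetric kernel $p_t(x,y)$ with the following properties, for all $t>0$ and $x,y,y'\in\bS^2$.

\smallskip
\noindent (i) {\em Gaussian localization:}
\begin{equation}\label{G}
|p_t(x,y)|\le\frac{\Lambda}{t\wedge1}\exp\Big\{-\frac{\rho^2(x,y)}{\Lambda t}\Big\}.
\end{equation}

\noindent (ii) {\em H\"older continuity:} if $\rho(y,y')\le\sqrt t$, then
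\begin{equation}\label{H}
|p_t(x,y)-p_t(x,y')|\le\Big(\frac{\rho(y,y')}{\sqrt t}\Big)^{\alpha}\frac{\Lambda}{t\wedge1}\exp\Big\{-\frac{\rho^2(x,y)}{\Lambda t}\Big\}.
\end{equation}

\noindent (iii) {\em Markov property:}
\begin{equation}\label{M}
\int_{\bS^2}p_t(x,y)\,d\mu(y)=1.
\end{equation}

These are the assumptions of \cite[Section 4]{CGW}, written for the sphere. They do not require $p_t\ge0$. We denote by $\sL^+(\alpha,\Lambda)$ the subset of operators for which $p_t\ge0$ for all $t$.

\vspace{0.2cm}

This study has three \textit{aims}.

$(\alpha)$ To determine the \textit{price of not knowing the operator}. For $s>2$ and $1\le p<\infty$, Theorem \ref{Th:main} gives the best exponent of convergence in $\bL^p$ that is valid for every $\Lambda$. The exponent jumps at $\alpha=1/2$. It has no jump if the heat kernels are assumed to be non-negative.

$(\beta)$ To give \textit{one estimator} that attains this exponent up to logarithms, without knowledge of $L,s,\alpha,\Lambda$ or $p$; see \S\ref{S:upper}.

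$(\gamma)$ To construct the \textit{operators responsible for the jump}; see Theorem \ref{Th:op}. By the theorems of \cite{Nash} and \cite{Aronson}, uniformly elliptic operators in divergence form satisfy (i)--(iii) for some $\alpha$. We show that the converse fails on the round sphere for every $\alpha<1/2$: the heat kernel need not even be non-negative.

\vspace{0.2cm}

The characterizations of (i)--(iii) known to us start from a Dirichlet form, so they assume positivity; see \cite[Section 1.2]{CKP} and \cite{BCF}. Self-adjoint extensions that are not Markovian are familiar, for example on metric graphs \citep{KMN}. The difficulty in $(\gamma)$ is to keep (i)--(iii) at all scales on a fixed smooth surface.

Section \ref{S:back} collects the background. Section \ref{S:main} contains the main theorem and its proof, apart from the construction of the operators, which occupies Section \ref{S:op}.

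\vspace{0.2cm}

\noindent{\em Notation}: The letters $c,C$ stand for positive constants that may change from line to line and never depend on $n$. We write $B(x,r)$ for an open ball, $|E|=\mu(E)$, and $[f]_\beta=\sup_{x\ne y}|f(x)-f(y)|/\rho(x,y)^\beta$. The space $C^\beta$ consists of the functions with $[f]_\beta<\infty$; in particular $C^1$ means Lipschitz. The symbol $\lfloor s\rfloor$ denotes the largest integer strictly below $s$.

\section{Operators and H\"older spaces on the sphere: Background}\label{S:back}

\subsection{The energy of an operator}
Let $L\in\sL(\alpha,\Lambda)$ and $W=\Dom(L^{1/2})$. Put $\cE(f)=\|L^{1/2}f\|_2^2$ on $W$ and $\cE(f)=\infty$ off $W$. We use the same letter for a quadratic form and its bilinear form. Set
$$
\delta f(x,y):=f(y)-f(x),\qquad I_t(Z):=\frac1{2t}\iint p_t(x,y)Z(x,y)\,d\mu(x)\,d\mu(y).
$$
By \eqref{M} and the spectral theorem, every real or complex $f\in\bL^2$ satisfies
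\begin{equation}\label{Et}
0\le I_t(|\delta f|^2)=t^{-1}\langle f-P_tf,f\rangle\uparrow\cE(f)\quad\text{as }t\downarrow0.
\end{equation}
By \eqref{G},
\begin{equation}\label{mom}
\int|p_t(x,y)|\rho(x,y)^\gamma\,d\mu(y)\le C_\gamma t^{\gamma/2},\qquad\gamma\ge0.
\end{equation}
In particular $\cE(f)\le C[f]_1^2$. We shall use the first Beurling--Deny criterion \citep[Theorem 1.3.2]{Davies}: $p_t\ge0$ for all $t$ if and only if $\cE(|f|)\le\cE(f)$ for every real $f\in W$.

\subsection{Examples}
\begin{example}\label{Ex:lap}
The spherical Laplacian belongs to $\sL^+(1,\Lambda)$ for some $\Lambda$, and therefore to $\sL^+(\alpha,\Lambda)$ for every $\alpha\le1$.
\end{example}

\begin{example}\label{Ex:conj}
Let $\Phi$ be an area-preserving bi-Lipschitz map of $\bS^2$ onto itself, and let $Uf=f\circ\Phi$. If $L\in\sL(\alpha,\Lambda)$, then $L_\Phi:=ULU^{-1}$ has heat kernel $p_t(\Phi x,\Phi y)$. Hence $L_\Phi\in\sL(\alpha,\Lambda')$, where $\Lambda'$ depends only on $\Lambda$ and the bi-Lipschitz constant. The same holds for $\sL^+$. Moreover $L_\Phi^{\gamma}(f\circ\Phi)=(L^\gamma f)\circ\Phi$ for $\gamma>0$.
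\end{example}

\subsection{H\"older spaces}
We use the spaces of \cite{CGW}.

\begin{definition}
Let $s>0$ and $\ell=\lfloor s\rfloor$. For $f\in\Dom(L^{\ell/2})$ put $\|f\|_{\dot\cH^s(L)}:=[L^{\ell/2}f]_{s-\ell}$. The class $\bF^s(L,\Lambda)$ consists of the probability densities with $\|f\|_\infty\le\Lambda$ and $\|f\|_{\dot\cH^s(L)}\le\Lambda$.
\end{definition}

When $L$ is unknown, all we know is that $f$ lies in one of the unions
$$
\bF^s_{\alpha,\Lambda}:=\bigcup_{L\in\sL(\alpha,\Lambda)}\bF^s(L,\Lambda),\qquad
\bF^{s,+}_{\alpha,\Lambda}:=\bigcup_{L\in\sL^+(\alpha,\Lambda)}\bF^s(L,\Lambda).
$$

\section{Density estimation with an unknown operator}\label{S:main}

We measure the accuracy of an estimator $\hat f$ over a class $\bF$ by
$$
R_{n,p}(\hat f,\bF):=\sup_{f\in\bF}\big(\bE\|\hat f-f\|_p^p\big)^{1/p}.
$$
The relevant exponents are
$$
r^+(\alpha,p):=\min\Big\{\frac14,\ \frac{\alpha+2(1-\alpha)/p}{2\alpha+2}\Big\},\qquad
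r(\alpha,p):=\begin{cases}r^+(\alpha,p),&\alpha\ge1/2,\\[2pt] \dfrac{\alpha}{2\alpha+2},&\alpha<1/2.\end{cases}
$$

\begin{theorem}\label{Th:main}
Let $s>2$, $0<\alpha\le1$, $1\le p<\infty$ and $r=r(\alpha,p)$.

{\rm(a)} The estimator $\hat f_n$ in \eqref{est}, which depends only on the data, satisfies for every $\Lambda$ and $n\ge3$
$$
R_{n,p}(\hat f_n,\bF^s_{\alpha,\Lambda})\le C(\log n)^2\,n^{-r},\qquad C=C(s,\alpha,p,\Lambda).
$$

{\rm(b)} For every $\varepsilon>0$ there exist $\Lambda$ and $c>0$ such that, for every $n$ and every estimator $\hat f$,
$$
R_{n,p}(\hat f,\bF^s_{\alpha,\Lambda})\ge c\,n^{-r-\varepsilon}.
$$
If $r=1/4$, this also holds with $\varepsilon=0$.

{\rm(c)} Both statements hold for $\bF^{s,+}_{\alpha,\Lambda}$ with $r=r^+(\alpha,p)$.
\end{theorem}

\begin{remark}
$(\alpha)$ Let $p=2$. With $L$ known, the exponent of \cite{CGW} is $s/(2s+2)$, which tends to $1/2$ as $s\to\infty$. With $L$ unknown it is at most $1/4$, however large $s$ is.

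$(\beta)$ For $p\le4$, the exponent $r(\alpha,p)$ tends to $1/6$ as $\alpha\uparrow1/2$ and equals $1/4$ at $\alpha=1/2$. By part {\rm(c)}, the jump is due entirely to heat kernels that change sign.

$(\gamma)$ In part {\rm(b)}, $\Lambda$ depends on $\varepsilon$. Thus $r$ is the supremum of the exponents that can be guaranteed for every $\Lambda$. When $r<1/4$ we do not determine the exponent for a fixed $\Lambda$. We make no claim that the logarithm in {\rm(a)} is optimal.
\end{remark}

We first find the regularity that the densities have in the ordinary sense. Then we prove the upper bound and the lower bound.

\subsection{Regularity of the densities}

\begin{lemma}\label{L:reg}
Let $s>2$, $L\in\sL(\alpha,\Lambda)$ and $f\in\bF^s(L,\Lambda)$. Then $[f]_\alpha\le C$. If $L\in\sL^+(\alpha,\Lambda)$, then also
\begin{equation}\label{mod}
\iint_{\rho(x,y)\le h}|\delta f|^2\,d\mu\,d\mu\le Ch^4,\qquad h>0.
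\end{equation}
The constants depend only on $s,\alpha,\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{G} and \eqref{H}, $\|P_tg\|_\infty\le C\|g\|_\infty$ and $[P_tg]_\alpha\le Ct^{-\alpha/2}\|g\|_\infty$. If $g$ has mean zero, so does $P_tg$. Therefore $\|P_{t_0}g\|_\infty\le\frac12\|g\|_\infty$ for some $t_0=t_0(\alpha,\Lambda)$, and the semigroup property gives
$$
\|P_tg\|_\infty+t^{\alpha/2}[P_tg]_\alpha\le Ce^{-ct}\|g\|_\infty .
$$
The function $g=L^{\ell/2}f$ has mean zero and bounded oscillation, so $\|g\|_\infty\le C$. By the spectral theorem,
$$
f-\frac1{4\pi}=\frac1{\Gamma(\ell/2)}\int_0^\infty t^{\ell/2-1}P_tg\,dt .
$$
Since $\ell\ge2$, we obtain $[f]_\alpha\le C$. Also $\cE(f)\le\|f\|_2^2+\|g\|_2^2\le C$.

Next we use the usual near-diagonal argument; see \cite{Coulhon}. By \eqref{M} and \eqref{mom}, $p_{t/2}(x,\cdot)$ has integral at least $1/2$ on $B(x,C\sqrt t)$. By Cauchy--Schwarz, $p_t(x,x)=\|p_{t/2}(x,\cdot)\|_2^2\ge c/t$. By \eqref{H}, $p_t(x,y)\ge c/t$ whenever $\rho(x,y)\le c\sqrt t$ and $t\le1$. If $p_t\ge0$, then \eqref{Et} yields
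$$
\cE(f)\ge ct^{-2}\iint_{\rho(x,y)\le c\sqrt t}|\delta f|^2\,d\mu\,d\mu .
$$
This is \eqref{mod} for $h\le c$. For larger $h$ it follows from $\|f\|_\infty\le\Lambda$.
\end{proof}

The next tool makes \eqref{mod} available for all operators when $\alpha\ge1/2$. The exponent $1/2$ enters much as it does in the integral of \cite{Young}.

\begin{proposition}\label{P:pos}
If $\alpha\ge1/2$, then $\sL(\alpha,\Lambda)=\sL^+(\alpha,\Lambda)$.
\end{proposition}

\begin{proof}
Let $\cA$ be the space of real functions in $W\cap C^{1/2}$. It contains $P_tf$ for every real $f\in\bL^2$, so it is dense among the real functions in $W$. Fix $u\in\cA$ and put
$$
q_t(x):=\frac1{2t}\int p_t(x,y)(\delta u)^4\,d\mu(y).
$$
By \eqref{mom}, $|q_t|\le C[u]_{1/2}^4$. Along some sequence $t\to0$, which we use from now on, $q_t$ has a weak$^*$ limit $q$ in $\bL^\infty$. By \eqref{mom}, $I_t(Z)\to0$ whenever $Z=O(\rho^{5/2})$. We call such terms negligible.

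\smallskip
\emph{Step 1: it suffices to prove that $q=0$.}
If $\gamma=(F,G)$ is a smooth plane curve of unit speed, then on bounded intervals
$$
|\gamma(b)-\gamma(a)|^2=(b-a)^2-\tfrac1{12}|\gamma''(a)|^2(b-a)^4+O(|b-a|^5).
$$
Take $a=u(x)$ and $b=u(y)$, apply $I_t$, and discard the contribution of $G(u)$, which is non-negative by \eqref{Et}. This gives
\begin{equation}\label{chord}
\cE(F(u))\le\cE(u)-\frac1{12}\int|\gamma''(u)|^2q\,d\mu .
\end{equation}
Suppose that $q=0$ for each $u\in\cA$. Choose $F(a)=\sqrt{a^2+\epsilon^2}$ and let $\epsilon\to0$. Lower semicontinuity of $\cE$ gives $\cE(|u|)\le\cE(u)$, first on $\cA$ and then for all real $u\in W$. The Beurling--Deny criterion then applies.

We record another consequence of \eqref{chord}. Call a family $(v_\xi)_{\xi\ge1}\subset\cA$ \emph{tame} if
$$
\|v_\xi\|_\infty=O(1),\qquad[v_\xi]_{1/2}=O(\xi),\qquad\cE(v_\xi)=O(\xi^4).
$$
On a bounded interval, every smooth function is a multiple of the first coordinate of a unit speed curve. Hence $\cA$ and the class of tame families are stable under smooth functions, and by polarization under products. If $v_\xi$ is tame, then $\xi^{-2}v_\xi$ is bounded in $W$ and tends to zero in $\bL^2$. It therefore tends to zero weakly in $W$:
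\begin{equation}\label{weak}
\cE(v_\xi,w)=o(\xi^2)\quad\text{for each fixed }w\in W.
\end{equation}

\smallskip
\emph{Step 2: $q=0$.}
Fix $\epsilon>0$ and a real Lipschitz function $\omega$. Put
$$
u_\xi(x):=\sup_y\{u(y)-\epsilon\xi\rho(x,y)\},\qquad\phi:=\omega-\xi u_\xi,\qquad\psi:=e^{\xi u+\phi}.
$$
Then $[u_\xi]_1\le\epsilon\xi$ and $0\le\xi(u_\xi-u)\le[u]_{1/2}^2/(4\epsilon)$. The increments of $\xi u+\phi$ are at most $C\min\{1,\xi\rho^{1/2}+\xi^2\rho\}$, and its energy is $O(\xi^4)$. So $\xi u+\phi$, $\psi$ and $u\psi$ are tame.

Write $a=\xi\,\delta u$, $b=\delta\phi$ and $S=\sqrt{\psi(x)\psi(y)}$. For fixed $\xi$ we have $a=O(\rho^{1/2})$ and $b=O(\rho)$. For $k\in\bR$ let $z_k=\sqrt\psi\,e^{i(\xi u+k\phi)}$. Up to negligible terms,
\begin{align*}
a\,\delta\psi&=2Sa\sinh\tfrac{a+b}2\equiv S\big(a^2+ab+\tfrac1{24}a^4\big),\\
\tfrac12a^2(\psi(x)+\psi(y))&=Sa^2\cosh\tfrac{a+b}2\equiv S\big(a^2+\tfrac18a^4\big),\\
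|\delta z_k|^2&=2S\big(\cosh\tfrac{a+b}2-\cos(a+kb)\big)\\
&\equiv S\big(\tfrac54a^2+(\tfrac12+2k)ab+(\tfrac14+k^2)b^2-\tfrac5{64}a^4\big).
\end{align*}
Let $X$ and $Y$ be the values of $I_t$ on the left sides of the first two lines. Let $D=I_t(Sb^2)$ and $Q=I_t(Sa^4)$. Eliminating $I_t(Sa^2)$ and $I_t(Sab)$, we get from \eqref{Et}, as $t\to0$,
$$
0\le I_t(|\delta z_k|^2)=\Big(\frac k6-\frac{37}{192}\Big)Q+\frac54Y+\Big(\frac12+2k\Big)(X-Y)+\Big(\frac14+k^2\Big)D+o(1).
$$
The coefficient of $Q$ is negative for $k=0$ and positive for $k=2$. Hence
\begin{equation}\label{Qb}
|Q|\le C(|X|+|Y|+|D|)+o(1)
\end{equation}
with an absolute constant. As $t\to0$,
$$
Q\to\xi^4\int\psi q\,d\mu,\qquad X\to\xi\,\cE(u,\psi),\qquad Y\to\xi^2\big(\cE(u\psi,u)-\tfrac12\cE(\psi,u^2)\big).
$$
The last two limits are $o(\xi^4)$ by \eqref{weak}. Since $2S\le\psi(x)+\psi(y)$, \eqref{mom} gives $|D|\le C(\epsilon\xi^2+[\omega]_1)^2\int\psi\,d\mu$.

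Let $\bar\psi$ be a weak$^*$ limit of $e^{\xi(u-u_\xi)}$ along a sequence $\xi\to\infty$. It is bounded away from zero and does not depend on $\omega$. Dividing \eqref{Qb} by $\xi^4$ and passing to the limit, we find
$$
\Big|\int e^\omega\bar\psi q\,d\mu\Big|\le C\epsilon^2\int e^\omega\bar\psi\,d\mu,\qquad C=C(\Lambda).
$$
Here $e^\omega$ is an arbitrary positive Lipschitz function, so $|q|\le C\epsilon^2$ almost everywhere. As $\epsilon$ is arbitrary, $q=0$.
\end{proof}

\subsection{The upper bound}\label{S:upper}
We apply the thresholding method of \cite{DJKP} to histograms. Let $\cP_0=\{\bS^2\}$. For $j\ge1$, divide each face of a centred cube into $4^{j-1}$ equal squares and project them radially, to obtain a partition $\cP_j$ of $\bS^2$. The partitions are nested. The cells of $\cP_j$ have diameter comparable to $2^{-j}$ and area comparable to $4^{-j}$.

For $Q\in\cP_j$, $j\ge1$, with parent $Q'$, set
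$$
\hat d_Q:=\frac1n\sum_{i=1}^n\Big(\frac{\mathbf 1_Q(X_i)}{|Q|}-\frac{\mathbf 1_{Q'}(X_i)}{|Q'|}\Big),\qquad d_Q:=\bE\hat d_Q .
$$
With $\epsilon_n:=n^{-1/2}\log n$, the estimator is
\begin{equation}\label{est}
\hat f_n:=\frac1{4\pi}+\sum_{j\ge1:\,2^j\epsilon_n\le1}\ \sum_{Q\in\cP_j}\hat d_Q\,\mathbf 1\{|\hat d_Q|>2^j\epsilon_n\}\,\mathbf 1_Q .
\end{equation}

\begin{proposition}\label{P:up}
Let $f$ be a density with $[f]_\alpha\le C$, and let $n\ge3$. Then
$$
(\bE\|\hat f_n-f\|_p^p)^{1/p}\le C(\log n)^2n^{-\alpha/(2\alpha+2)}.
$$
If $f$ also satisfies \eqref{mod}, the exponent $\alpha/(2\alpha+2)$ can be replaced by $r^+(\alpha,p)$.
\end{proposition}

\begin{proof}
We have $\|f\|_\infty\le C$, $|d_Q|\le C2^{-j\alpha}$ and $f=(4\pi)^{-1}+\sum_{j\ge1}\sum_{Q\in\cP_j}d_Q\mathbf 1_Q$. The summands in $\hat d_Q$ are bounded by $C4^j$ and have variance at most $C4^j$. By Bernstein's inequality, outside an event of probability $Cne^{-c(\log n)^2}$ we have $|\hat d_Q-d_Q|\le2^{j-1}\epsilon_n$ for all cells in \eqref{est}. Since $\|\hat f_n\|_\infty\le Cn$, the exceptional event contributes $O(1/n)$ to the risk.

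Outside that event, each coefficient is recovered with error at most $C\min\{|d_Q|,2^j\epsilon_n\}$. This includes the levels omitted from \eqref{est}. Thus $\|\hat f_n-f\|_p\le C\sum_{j\ge1}b_j$, where
$$
b_j:=\Big(4^{-j}\sum_{Q\in\cP_j}\min\{|d_Q|,2^j\epsilon_n\}^p\Big)^{1/p}\le C\min\{2^{-j\alpha},2^j\epsilon_n\}.
$$
The sum is at most $C\epsilon_n^{\alpha/(1+\alpha)}$, which proves the first claim.

By Jensen's inequality, \eqref{mod} implies $\sum_{Q\in\cP_j}d_Q^2\le C$. For $p\ge4$ we then have
$$
b_j\le C4^{-j/p}\min\{2^{-j\alpha},2^j\epsilon_n\}^{1-2/p}.
$$
This bound is non-decreasing in $j$ until $2^j=\epsilon_n^{-1/(1+\alpha)}$, where it equals $C\epsilon_n^{2r^+(\alpha,p)}$. After that it decreases geometrically. Hence $\sum_jb_j\le C\epsilon_n^{2r^+(\alpha,p)}\log n$. The case $p<4$ follows from the case $p=4$.
\end{proof}

\subsection{The lower bound}
A single density with large oscillations produces many hypotheses, because the operator can be moved together with the density.

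\begin{definition}
A function $f$ is \emph{$(\gamma,\nu)$-rough} if there are $\lambda\in(0,1)$ and $c>0$ with the following property. For each $h=\lambda^k$, $k\ge1$, there are at least $ch^{-\nu}$ pairs $(x_j,y_j)$ such that
$$
\rho(x_j,y_j)\le h/c,\qquad|f(x_j)-f(y_j)|\ge ch^\gamma,
$$
and the balls $B(x_j,2\rho(x_j,y_j))$ are pairwise disjoint.
\end{definition}

\begin{proposition}\label{P:low}
Let $L\in\sL(\alpha,\Lambda)$, and let $f\in\bF^s(L,\Lambda)\cap C^\beta$ be strictly positive and $(\gamma,\nu)$-rough. Then there are $\Lambda'$ and $c>0$ such that, for every $n$ and every estimator $\hat f$,
\begin{equation}\label{low}
R_{n,p}(\hat f,\bF^s_{\alpha,\Lambda'})\ge c\,n^{-r'},\qquad r':=\frac{\gamma+(2\gamma/\beta-\nu)/p}{2\beta+2}.
\end{equation}
If $L\in\sL^+(\alpha,\Lambda)$, the same holds for $\bF^{s,+}_{\alpha,\Lambda'}$.
\end{proposition}

\begin{proof}
Take the largest $h=\lambda^k$, $k\ge1$, with $nh^{2\beta+2}\le1$. Let $z_j$ be a midpoint of $x_j$ and $y_j$, and let $\rho_j=\rho(x_j,y_j)$. Define $\Phi_j$ by rotating the circle of radius $a$ about $z_j$ through the angle $\pi\min\{1,2-2a/\rho_j\}_+$. This map preserves area, is bi-Lipschitz with an absolute constant, and sends $x_j$ to $y_j$. It is the identity outside $B(x_j,2\rho_j)$.

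For a sequence $\omega$ of zeros and ones, let $\Phi_\omega$ be the composition of the maps $\Phi_j$ with $\omega_j=1$. Since the balls are disjoint, $\Phi_\omega$ is again bi-Lipschitz with an absolute constant. By Example \ref{Ex:conj}, all the densities
$$
f_\omega:=f\circ\Phi_\omega=f+\sum_j\omega_j\Delta_j,\qquad\Delta_j:=f\circ\Phi_j-f,
$$
belong to $\bF^s_{\alpha,\Lambda'}$, with $\Lambda'$ independent of $n$. They belong to $\bF^{s,+}_{\alpha,\Lambda'}$ if $p_t\ge0$.

We have $[\Delta_j]_\beta\le C$ and $|\Delta_j(x_j)|\ge ch^\gamma$. So $|\Delta_j|\ge ch^\gamma$ on a ball of radius $ch^{\gamma/\beta}$, and
$$
\|\Delta_j\|_p^p\ge ch^{\gamma p+2\gamma/\beta},\qquad\|\Delta_j\|_2^2\le Ch^{2\beta+2}\le C/n .
$$
As $f_\omega\ge\min f>0$, changing one coordinate of $\omega$ changes the law of the sample by a bounded Kullback--Leibler divergence. Given $\hat f$, choose $\hat\omega_j\in\{0,1\}$ so that $f+\hat\omega_j\Delta_j$ is nearest to $\hat f$ in $\bL^p$ on the $j$th ball. Then
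$$
\|\hat f-f_\omega\|_p^p\ge2^{-p}\sum_j\|\Delta_j\|_p^p\,\mathbf 1\{\hat\omega_j\ne\omega_j\}.
$$
Assouad's lemma \citep[Theorem 2.12]{Tsybakov} gives $\max_\omega\bE\|\hat f-f_\omega\|_p^p\ge ch^{-\nu+\gamma p+2\gamma/\beta}$, which is \eqref{low}.
\end{proof}

\textit{End of the proof of Theorem} \ref{Th:main}. The upper bounds follow from Lemma \ref{L:reg} and Propositions \ref{P:pos} and \ref{P:up}. For the lower bounds we apply Proposition \ref{P:low} in three ways.

The density $(2+x_3)/(8\pi)$ is Lipschitz and $(1,2)$-rough. Up to a constant it is an eigenfunction of the Laplacian. With Example \ref{Ex:lap} this gives $r'=1/4$, for both classes and every $\alpha$.

If $\alpha<1$, use case $(+)$ of Theorem \ref{Th:op} below, with $\beta$ close to $\alpha$ and $\varepsilon$ small. For both classes, $r'$ is then arbitrarily close to $(\alpha+2(1-\alpha)/p)/(2\alpha+2)$.

If $\alpha<1/2$, use case $(-)$ in the same way. Then $r'$ is arbitrarily close to $\alpha/(2\alpha+2)$. \qed

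\section{Operators associated with self-similar networks}\label{S:op}

\begin{theorem}\label{Th:op}
Let $0<\alpha<\beta<1$, $s>2$ and $\varepsilon>0$. Consider the two cases
$$
(+)\quad\nu=2\beta,\qquad\qquad(-)\quad\beta<1/2\ \text{ and }\ \nu=2 .
$$
In each case there exist $\Lambda$, an operator $L\in\sL(\alpha,\Lambda)$ and a Cantor set $K\subset\bS^2$ of zero area with the following properties.

{\rm(a)} On $\bS^2\setminus K$, the operator $L$ acts as $-\operatorname{div}(A\nabla)$, where $A$ is symmetric, smooth off $K$, and $C^{-1}\le A\le C$.

{\rm(b)} Some strictly positive density $f\in\bF^s(L,\Lambda)\cap C^\beta$ is $(\beta+\varepsilon,\nu-\varepsilon)$-rough.

{\rm(c)} In case $(+)$ the heat kernel is non-negative. In case $(-)$ it takes negative values for every sufficiently small $t$.
\end{theorem}

The idea in case $(-)$ is to build an electrical element of conductance $-1$ from ordinary conductors and many small copies of itself. Each copy carries only a small fraction of the total voltage, and this produces H\"older continuity. The copies have two terminals, so any number of them can be placed in parallel in the plane.

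Two ingredients have well-known ancestors. Prescribed energies were realized by materials of high contrast in \cite{CS02,CS03}. Self-similar energies are obtained as fixed points of a renormalization map in analysis on fractals; see \cite{Lind} and \cite{Kigami}. All functions in this section are real.

\subsection{Two planar networks}
Let $m$ be a large multiple of $4$, and let $|\tau|\le1/2$. Each network has vertices $0,\dots,m$. A \emph{resistor} of conductance $c_k(\tau)>0$ joins $k-1$ to $k$. There are also $N$ \emph{slots}, and slot $i$ joins two vertices $k_i^-<k_i^+$. Let $\sigma=\pm1$ according to the case. For $x\in\bR^{m+1}$ put
$$
d_k=x_k-x_{k-1},\quad v=x_m-x_0,\quad v_i=x_{k_i^+}-x_{k_i^-},\quad\cN_\tau(x)=\sum_kc_k(\tau)d_k^2+\sigma\sum_iv_i^2 .
$$

In case $(+)$, join $k-1$ to $k$ by $m/4$ slots for each $k$. Take $c_k=(1+\tau)m-m/4$ and $\theta:=1/m$. Then $N=m^2/4$ and $\cN_\tau=(1+\tau)m\sum_kd_k^2$.

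In case $(-)$, join $k-1$ to $k+1$ by $J\ge2m^3$ slots for each $0<k<m$. Take $c_1=c_m=2J-(1-\tau)m$, take $c_k=4J-(1-\tau)m$ otherwise, and let $\theta:=2/m$. Then $N=J(m-1)$ and
$$
\cN_\tau=J\sum_k(d_{k+1}-d_k)^2-(1-\tau)m\sum_kd_k^2 .
$$

We have $m\sum d_k^2=v^2+m\sum(d_k-v/m)^2$ and $\sum(d_k-v/m)^2\le m^2\sum(d_{k+1}-d_k)^2$. In both cases it follows that
\begin{equation}\label{net}
\cN_\tau(x)-(\sigma+\tau)v^2\ge\frac m2\sum_k\Big(d_k-\frac vm\Big)^2\ge c\sum_i(v_i-\theta v)^2 .
\end{equation}
All three expressions vanish when $x_k=k/m$.

Both networks are planar, with $0$ and $m$ on the outer face. To see this, put the vertices on a line and draw the slots as nested arcs. In case $(-)$ draw them above the line for odd $k$ and below it for even $k$.

Let $\bD$ be the closed unit disc and let $\lambda:=(2\theta)^{1/\beta}$. There is an absolute constant $c_*\in(0,1)$ such that, if $N\lambda^2\le c_*$, we can choose maps $S_i(z)=z_i+\lambda z$, $1\le i\le N$, for which the discs $S_i(10\bD)$ are disjoint and lie in $\{|z|<e^{-3}\}$. In case $(+)$ we have $N=\lambda^{-2\beta}$, so the condition holds for large $m$. In case $(-)$ let $J$ be the integer part of $c_*\lambda^{-2}/m$. Then $J\ge2m^3$ for large $m$, \emph{because $\beta<1/2$}. We fix $m$ so large that, in addition,
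\begin{equation}\label{par}
N\ge\lambda^{-\nu+\varepsilon},\qquad\theta/2\ge\max\{\lambda,\lambda^{\beta+\varepsilon}\},\qquad 2\theta<1.
\end{equation}

\subsection{The basic cell}
Let $\Omega$ be $\bD$ with the interiors of the discs $S_i(\bD)$ removed. The \emph{collar} is the set $\cC=\{e^{-a+i\vartheta}:0\le a\le3\}$. For $f\in H^1(\Omega)$ we denote by $g$ and $g_i$ the traces of $f$ and $f\circ S_i$ on $\partial\bD$.

Fix a smooth function $\chi_0\ge0$ on $\partial\bD$ which is the sum of two unimodal bumps, supported on disjoint closed arcs $\Gamma^-$ and $\Gamma^+$. Fix a smooth function $g^\circ$ equal to $0$ on $\Gamma^-$ and to $1$ on $\Gamma^+$. Let $t^\pm(g)$ be the mean of $g$ on $\Gamma^\pm$ with weight $\chi_0$, and put
$$
V(g):=t^+(g)-t^-(g),\qquad\Pi g:=t^-(g)+V(g)g^\circ .
$$

Draw the network in $\bD$ so that slot $i$ crosses $S_i(\bD)$ from $S_i(\Gamma^-)$ to $S_i(\Gamma^+)$. Join the vertices $0$ and $m$ to $\Gamma^-$ and $\Gamma^+$. Any planar drawing can be brought to this position by a diffeomorphism. Thickening the drawing, and leaving a gap in each resistor, we get a smooth function $\chi\ge0$ on $\Omega$ with these properties.

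\begin{itemize}
\item The set $\{\chi>0\}$ has components $U_0,\dots,U_m$, with disjoint closures.
\item On $\cC$ we have $\chi=\chi_0(\vartheta)$. The sectors over $\Gamma^-$ and $\Gamma^+$ lie in $U_0$ and $U_m$.
\item Near $\partial\bD$ we have $\chi\circ S_i=\chi_0(\vartheta)$. The sector over $\Gamma^\pm$ is mapped into $U_{k_i^\pm}$.
\item The interior of $\Omega\setminus\cC$ contains disjoint coordinate rectangles $R_k\cong(-1,2)\times(0,1)$, $1\le k\le m$. The set $\{\chi>0\}$ meets $R_k$ exactly in $\{y_1<0\}\subset U_{k-1}$ and $\{y_1>1\}\subset U_k$.
\end{itemize}

Choose non-negative $\zeta_1\in C_c^\infty(-1,2)$ and $\zeta_2\in C_c^\infty(0,1)$, with $\zeta_1=1$ on $[-\frac12,\frac32]$ and $\int\zeta_2=1$. For a large $M$ and a small $\epsilon$, define
\begin{equation}\label{e}
e(f):=\int_\Omega(\epsilon+\epsilon^{-1}\chi)|\nabla f|_M^2+\sum_kc_k(\tau)\int_{R_k}\zeta_1(y_1)\zeta_2(y_2)|\partial_{y_1}f|^2\,dy .
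\end{equation}
Off the collar, $|\nabla f|_M^2$ is the Euclidean energy density. On the collar it is
$$
\big(b(a)^{-1}|\partial_af|^2+b(a)|\partial_\vartheta f|^2\big)\,da\,d\vartheta,
$$
where $b$ is smooth, $1\le b\le M$, $b=M$ on $[1,2]$, and $b=1$ near $0$ and $3$. Thus $e$ is a Dirichlet integral with smooth positive definite coefficients. Let $e_\cC$ be the part of $e$ coming from $\cC$.

In this subsection, $o(1)$ denotes a quantity that becomes ar\-bi\-trar\-i\-ly small when first $M$ is taken large and then $\epsilon$ small, uniformly in all other variables. Unless indicated, constants do not depend on $M$ or $\epsilon$.

\begin{lemma}\label{L:cell}
Let $f\in H^1(\Omega)$.

{\rm(a)} We have $V(g)^2\le Ce(f)$ and $|V(f(a,\cdot))-V(g)|^2\le o(1)e(f)$ for $0\le a\le3$. Moreover,
\begin{multline}\label{lowcell}
e(f)-e_\cC(f)+\sigma\sum_iV(g_i)^2\\ \ge(\sigma+\tau)V(g)^2+c\sum_i\big(V(g_i)-\theta V(g)\big)^2-o(1)e(f).
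\end{multline}

{\rm(b)} Let $\psi:[0,3]\to[0,1]$ be $1$-Lipschitz and constant on $[0,1]$ and on $[2,3]$. On $\cC$ put $f_\psi:=\psi(a)f+(1-\psi(a))\Pi f$, where $\Pi$ acts on each circle. Then
$$
e_\cC(f_\psi)\le e_\cC(f)+o(1)e(f).
$$
\end{lemma}

\begin{proof}
We need the weighted Poincar\'e inequality
\begin{equation}\label{wP}
\int_{\Gamma^\pm}\chi_0|g-t^\pm(g)|^2\le C\int_{\Gamma^\pm}\chi_0|g'|^2 .
\end{equation}
To prove it, integrate $|g(x)-g(y)|^2\le C\int_x^y|g'|^2$ against $\chi_0(x)\chi_0(y)$, and use that $\chi_0\ge\min\{\chi_0(x),\chi_0(y)\}$ between $x$ and $y$.

(a) Consider the following means of $f$: the means $t^\pm$ on the circles of the collar, the means $t^\pm(g_i)$, and the $\zeta_2$-means on the sections $y_1=-1/M$ and $y_1=1+1/M$ of the rectangles. Each of them is taken within one of the sets $U_k$. Two means belonging to the same $U_k$ differ by at most
$$
C_M\Big(\int_{U_k}\chi|\nabla f|^2\Big)^{1/2}\le C_M(\epsilon\,e(f))^{1/2}.
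$$
Indeed, radial integration and \eqref{wP} compare the means $t^\pm$ with means over sets where $\chi$ is bounded below. The ordinary Poincar\'e and trace inequalities then apply on a connected Lipschitz subdomain of $U_k$ where $\chi$ is bounded below.

Let $x_k$ be one of the means belonging to $U_k$, with $x_0=t^-(g)$ and $x_m=t^+(g)$. Then $v=V(g)$ and $v_i=V(g_i)+o(1)e(f)^{1/2}$. By Cauchy--Schwarz, the integral over $R_k$ in \eqref{e} is at least $(1+2/M)^{-1}(d_k+o(1)e(f)^{1/2})^2$. Hence $d_k^2\le Ce(f)$, and the left side of \eqref{lowcell} is at least $\cN_\tau(x)-o(1)e(f)$. Now use \eqref{net}.

(b) Let $|\cdot|$ be the norm of $\bL^2((\epsilon+\epsilon^{-1}\chi_0)d\vartheta)$. By Jensen's inequality, the choice of $g^\circ$, and \eqref{wP}, a function $h$ on the circle satisfies
$$
|\Pi h|^2\le(1+C\epsilon^2)|h|^2,\qquad|(\Pi h)'|^2\le C\epsilon V(h)^2,\qquad|h-\Pi h|^2\le C|h'|^2 .
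$$
The gradient of $f_\psi$ is $\psi\nabla f+(1-\psi)\nabla\Pi f$, plus the term $\psi'(f-\Pi f)$ in the direction of $a$. The operator $\Pi$ commutes with $\partial_a$. By convexity on each circle and part (a), the first expression has energy at most $(1+C\epsilon^2)e_\cC(f)+CM\epsilon\,e(f)$. The additional term lives where $b=M$, so its energy is at most $CM^{-2}e_\cC(f)$. The triangle inequality finishes the proof.
\end{proof}

Let $\cB$ be a bounded quadratic form on $H^{1/2}(\partial\bD)/\bR$. We regard it as the energy stored in a slot, and put
$$
T(f):=e(f)+\sum_i\cB(g_i),\qquad E:=\cB-\sigma V^2,\qquad\|g\|^2:=E(g)+V(g)^2 .
$$
The next proposition makes the whole cell respond exactly like one of its slots.

\begin{proposition}\label{P:fix}
If $M$ is large enough and then $\epsilon$ is small enough, there exist $\tau$ and $\cB$ with $E\ge0$ and $E(g^\circ)\le1$ such that the following hold.

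{\rm(a)} $e(f)\le C(T(f)+2V(g)^2)$ for every $f\in H^1(\Omega)$.

{\rm(b)} Among the functions with trace $g$, the form $T$ has a unique minimizer $Hg$, and $T(Hg)=\cB(g)$.

{\rm(c)} The traces $g_i$ of $Hg$ satisfy
\begin{equation}\label{contr}
E(g_i)+\big(V(g_i)-\theta V(g)\big)^2\le(\theta/4)^2\|g\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix a small $\eta\le1/(4N)$, depending only on the network. Consider any $|\tau|\le1/2$ and any $\cB$ with
\begin{equation}\label{cone}
E\ge0,\qquad E(g^\circ)\le\eta .
\end{equation}

\emph{Step 1: coercivity and a test function.}
Since $\sigma+\tau+2\ge1/2$, \eqref{lowcell} gives
$$
\sum_iV(g_i)^2\le C(T(f)+2V(g)^2)+o(1)e(f).
$$
Also $e(f)\le T(f)+\sum_iV(g_i)^2$. Together these prove (a). Hence the minimizer $Hg$ exists, is unique, and is linear in $g$. Define the form $\cR(g):=T(Hg)$.

Choose a Lipschitz function $f^\circ$ on $\Omega$, independent of $M$ and $\epsilon$, as follows. It equals $k/m$ on $U_k$ and $g^\circ(\vartheta)$ on $\cC$. It equals $(k-1+y_1)/m$ on the part of $R_k$ where $0\le y_1\le1$ and $\zeta_2\ne0$. Its traces on the slots are $k_i^-/m+\theta g^\circ$. The first integral in \eqref{e} is then $O(M\epsilon)$. The case of equality in \eqref{net} gives
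\begin{equation}\label{test}
T(f^\circ)\le\sigma+\tau+N\eta+o(1).
\end{equation}

\emph{Step 2: the fixed point.}
Let $\kappa:=\min\{T(f):V(g)=1\}$. By \eqref{test} and (a), a minimizer $f$ has $e(f)\le C$. So \eqref{lowcell} and \eqref{test} give $|\kappa-\sigma-\tau|\le N\eta+o(1)\le1/2$.

Replace this minimizer on $\cC$ by $f_\psi$, with $\psi(0)=0$ and $\psi(3)=1$. The new trace on $\partial\bD$ is $g^\circ$ plus a constant. By Lemma \ref{L:cell}(b), $\cR(g^\circ)\le\kappa+o(1)$. Moreover $\cR\ge\kappa V^2$, by homogeneity and (a). Therefore the map
\begin{equation}\label{map}
(\cB,\tau)\longmapsto\big(\cR+(\sigma-\kappa)V^2,\ \tau+\sigma-\kappa\big)
\end{equation}
preserves the conditions \eqref{cone} and $|\tau|\le1/2$. These conditions define a closed convex set, which contains $(\sigma V^2,0)$.

Now fix $M$ and $\epsilon$. Extending $g$ by a function supported in $\cC$ shows that $\cR(g)\le C_{M,\epsilon}\|g\|_{H^{1/2}}^2$. So the range of \eqref{map} is bounded and, by (a), so are the operators $H$. The map is continuous in norm, because $T+2V^2$ is uniformly coercive on $H^1(\Omega)/\bR$ and depends continuously on $(\cB,\tau)$.

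The range is also relatively compact. For two choices of $(\cB,\tau)$, the difference $H_1g-H_2g$ vanishes on $\partial\bD$ and solves a fixed smooth elliptic equation in $\cC$. Its conormal derivative represents $(\cR_1-\cR_2)(g,\cdot)$. Boundary $H^2$ regularity \citep[Section 8.4]{GT} gives
$$
|(\cR_1-\cR_2)(g,h)|\le C_{M,\epsilon}\|g\|_{H^{1/2}}\|h\|_{\bL^2}.
$$
By symmetry, the forms $\cR_1-\cR_2$ are then uniformly approximated in norm by their restrictions to finitely many Fourier modes.

By Schauder's theorem, \eqref{map} has a fixed point. There $\kappa=\sigma$ and $\cR=\cB$, which proves (b).

\emph{Step 3: contraction.}
Let $f=Hg$. By (a) and (b), $e(f)\le C\|g\|^2$. We compare $f$ with another function with trace $g$. On $\cC$ take $f_\psi$, with $\psi(0)=1$ and $\psi(3)=0$. Off $\cC$ take $t^-(h)+V(h)f^\circ$, where $h=f(3,\cdot)$. By minimality, Lemma \ref{L:cell} and \eqref{test},
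$$
T(f)\le e_\cC(f)+(\sigma+\tau+N\eta)V(g)^2+o(1)\|g\|^2 .
$$
On the other hand, \eqref{lowcell} gives
$$
T(f)\ge e_\cC(f)+(\sigma+\tau)V(g)^2+\sum_iE(g_i)+c\sum_i\big(V(g_i)-\theta V(g)\big)^2-o(1)\|g\|^2 .
$$
Subtracting, we obtain \eqref{contr}, provided $\eta$ was chosen small enough.
\end{proof}

\subsection{The operator}
Identify $\bD$ with a hemisphere of $\bS^2$ by stereographic projection, which leaves Dirichlet integrals unchanged. For a word $w=i_1\cdots i_k$ of length $|w|=k\ge0$, put
$$
S_w=S_{i_1}\circ\dots\circ S_{i_k},\quad\bD_w=S_w(\bD),\quad\Omega_w=S_w(\Omega),\qquad K=\bigcap_k\bigcup_{|w|=k}\bD_w .
$$
The Cantor set $K$ has zero area, since $N\lambda^2<1$. Its complement is tiled by the cells $\Omega_w$ and the opposite hemisphere $\Omega_*$. For $f\in H^1_{\rm loc}(\bS^2\setminus K)$, let $g_w$ be the trace of $f\circ S_w$ on $\partial\bD$.

Extend $\chi$ smoothly to $\Omega_*$, so that $\chi=\chi_0(\vartheta)$ near $\partial\bD$ and $\{\chi>0\}\cap\Omega_*$ is connected. Let $e_*(f)=\int_{\Omega_*}(\epsilon+\epsilon^{-1}\chi)|\nabla f|^2$. As in Lemma \ref{L:cell}(a), $V(g_\emptyset)^2\le C\epsilon\,e_*(f)\le e_*(f)/2$ for small $\epsilon$. We now fix $M,\epsilon,\tau,\cB$ so that this and Proposition \ref{P:fix} hold. From here on, constants may depend on them.

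The energies $e_*(f)$ and $e(f\circ S_w)$ are the integrals of $A\nabla f\cdot\nabla f$ over the tiles, for a symmetric field $A$. The coefficients match across all the circles. Hence $A$ is smooth off $K$, with $C^{-1}\le A\le C$ and $|\nabla A(x)|\le C/\rho(x,K)$. On $\Omega_w$, the distance $\rho(x,K)$ is comparable to $\lambda^{|w|}$.

The function $\pi_w:=f\circ S_w-Hg_w$ has zero trace on $\partial\bD$. By Proposition \ref{P:fix},
\begin{align*}
Q_w(f)&:=T(f\circ S_w)-\cB(g_w)=T(\pi_w)\ge c\,e(\pi_w),\\
Q_*(f)&:=e_*(f)+\cB(g_\emptyset)\ge e_*(f)/2 .
\end{align*}
We define
$$
\cE(f):=Q_*(f)+\sum_wQ_w(f),\qquad W:=\{f\in\bL^2\cap H^1_{\rm loc}(\bS^2\setminus K):\cE(f)<\infty\}.
$$
All terms are non-negative, and the partial sums telescope:
\begin{equation}\label{tele}
Q_*(f)+\sum_{|w|<k}Q_w(f)=\int_{\bS^2\setminus\bigcup_{|w|=k}\bD_w}A\nabla f\cdot\nabla f\,d\mu+\sum_{|w|=k}\cB(g_w).
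\end{equation}
By the trace theorem and Proposition \ref{P:fix}, we have $\|g_\emptyset\|\le CQ_*(f)^{1/2}$ and
\begin{equation}\label{rec}
\|g_{wi}\|\le\tfrac54\theta\|g_w\|+CQ_w(f)^{1/2},\qquad\|\nabla f\|_{\bL^2(\Omega_w)}\le C\big(\|g_w\|+Q_w(f)^{1/2}\big).
\end{equation}
Since $\frac54\theta<1$, it follows that on every tile
\begin{equation}\label{tile}
\|\nabla f\|_{\bL^2(\Omega_w)}^2\le C\cE(f),\qquad\|\nabla f\|_{\bL^2(\Omega_*)}^2\le C\cE(f).
\end{equation}

A Cauchy sequence in $W$ therefore converges in $H^1_{\rm loc}(\bS^2\setminus K)$, and Fatou's lemma shows that $\cE$ is closed. Its domain contains $C_c^\infty(\bS^2\setminus K)$, so it is dense. Let $L$ be the associated non-negative self-adjoint operator. By \eqref{tile}, its kernel consists of the constants. By \eqref{tele}, $Lf=-\operatorname{div}(A\nabla f)$ on $\bS^2\setminus K$ for $f\in\Dom(L)$. This proves Theorem \ref{Th:op}(a).

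Although $\cB$ is not local, $\cE$ obeys the same localization formula as a Dirichlet integral.

\begin{lemma}\label{L:IMS}
If $f\in W$ and $\phi$ is Lipschitz, then $\phi f\in W$ and
\begin{equation}\label{IMS}
\cE(\phi f)=\cE(f,\phi^2f)+\int f^2A\nabla\phi\cdot\nabla\phi\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi\circ S_w=c_w+\phi_w$ on $\bD$, where $c_w$ is a value of $\phi$ and $|\phi_w|+|\nabla\phi_w|\le C\lambda^{|w|}$. By \eqref{tile},
$$
b_w:=\lambda^{2|w|}\|f\circ S_w\|_{H^1(\Omega)}^2\le C\int_{\Omega_w}f^2\,d\mu+C\lambda^{2|w|}\cE(f).
$$
Since $N\lambda^2<1$, we have $\sum_wb_w<\infty$. Now $Q_w(\phi f)\le2c_w^2Q_w(f)+Cb_w$, so $\phi f\in W$.

Apply \eqref{tele} and its bilinear version to $\cE(\phi f)-\cE(f,\phi^2f)$. The integrands combine to $f^2A\nabla\phi\cdot\nabla\phi$. In the boundary term with index $w$ the constant $c_w$ cancels, and what remains is
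$$
\cB(\phi_wg_w)-\cB(g_w,\phi_w^2g_w)=O(b_w).
$$
The sum of these terms over $|w|=k$ tends to zero as $k\to\infty$.
\end{proof}

\subsection{Estimation of the heat kernel}

\begin{lemma}\label{L:hol}
Let $f\in\Dom(L)$, $0<r\le1$ and $\Theta:=\cE(f)^{1/2}+r\|Lf\|_2$. Then $f$ has a continuous version, and
\begin{equation}\label{hol}
|f(x)-f(y)|\le C\big(\rho(x,y)/r\big)^\beta\,\Theta\quad\text{if }\rho(x,y)\le r.
\end{equation}
\end{lemma}

\begin{proof}
Fix $w$. Let $\tilde\pi$ equal $\pi_w\circ S_w^{-1}$ on $\Omega_w$ and zero outside $\bD_w$. Extend it to the cells inside $\bD_w$, one generation after another, by the operator $H$. Then $Q_*(\tilde\pi)=0$ and $Q_v(\tilde\pi)=0$ for $v\ne w$.

By \eqref{rec}, $\|\nabla\tilde\pi\|_{\bL^2(\Omega_{wv})}\le C(2\theta)^{|v|}Q_w(f)^{1/2}$. Summing along a branch and using the Poincar\'e inequality, we see that the mean square of $\tilde\pi$ on each cell is at most $CQ_w(f)$. So $\tilde\pi\in W$ and $\|\tilde\pi\|_2\le C\lambda^{|w|}Q_w(f)^{1/2}$. Since $Q_w(f)=\cE(f,\tilde\pi)=\langle Lf,\tilde\pi\rangle$, we obtain
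\begin{equation}\label{Qw}
Q_w(f)^{1/2}\le C\lambda^{|w|}\|Lf\|_2 .
\end{equation}

Put $a_k=\min\{1,(\lambda^k/r)^\beta\}$. By \eqref{Qw} and $Q_w\le\cE$, we have $Q_w(f)^{1/2}\le Ca_{|w|}\Theta$. Moreover $a_{k+1}\ge\lambda^\beta a_k=2\theta a_k$. Induction in \eqref{rec} gives
$$
\|\nabla f\|_{\bL^2(\Omega_w)}\le Ca_{|w|}\Theta .
$$

For $x\notin K$ let $R=\min\{r,\rho(x,K)\}$. The ball $B(x,R/2)$ meets a bounded number of tiles, all of size comparable to $\rho(x,K)$. Hence $\|\nabla f\|_{\bL^2(B(x,R/2))}\le C(R/r)^\beta\Theta$. On this ball $|\nabla A|\le C/R$. Interior $H^2$ regularity \citep[Theorem 8.8]{GT} and the embedding $H^2\subset C^\beta$, rescaled, bound the $\beta$-H\"older seminorm of $f$ on $B(x,R/4)$ by
\begin{equation}\label{loc}
CR^{-\beta}\big((R/r)^\beta\Theta+R\|Lf\|_2\big)\le Cr^{-\beta}\Theta .
\end{equation}

Suppose that $\lambda^{|w|}\le r$. The connected set $\Omega_w$ is covered by a bounded number of these balls, so the oscillation of $f$ on it is at most $C(\lambda^{|w|}/r)^\beta\Theta$. Summing along branches gives the same bound on $\bD_w\setminus K$.

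Finally let $x,y\notin K$ with $0<\rho(x,y)\le r$, and choose $k$ with $\lambda^k<\rho(x,y)\le\lambda^{k-1}$. By the last bound, we may move $x$ and $y$ to the boundaries of the discs of generation $k$ that contain them, if there are such discs. The resulting points are joined by a path of length at most $C\lambda^k$ that avoids the interiors of all discs of generation $k$: in a geodesic, replace chords by arcs. On this path $R\ge c\lambda^k$. A bounded number of applications of \eqref{loc} proves \eqref{hol}, and $f$ extends continuously to $K$.
\end{proof}

\begin{proposition}\label{P:heat}
The operator $L$ belongs to $\sL(\alpha,\Lambda)$ for some $\Lambda$.
\end{proposition}

\begin{proof}
Let $t\le1$, and apply Lemma \ref{L:hol} to $P_tf$ with $r=\sqrt t$. By the spectral theorem, $\Theta\le Ct^{-1/2}\|f\|_2$. Averaging \eqref{hol} over $B(x,\sqrt t)$ also gives $|P_tf(x)|\le Ct^{-1/2}\|f\|_2$. Thus $P_tf(x)=\langle f,k_{t,x}\rangle$, where
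$$
\|k_{t,x}\|_2\le Ct^{-1/2},\qquad\|k_{t,y}-k_{t,y'}\|_2\le Ct^{-1/2}\big(\rho(y,y')/\sqrt t\big)^\beta .
$$
The heat kernel $p_t(x,y)=\langle k_{t/2,x},k_{t/2,y}\rangle$ is real and symmetric, and
\begin{equation}\label{ondiag}
|p_t(x,y)|\le C/t,\qquad|p_t(x,y)-p_t(x,y')|\le Ct^{-1}\big(\rho(y,y')/\sqrt t\big)^\beta .
\end{equation}

For the Gaussian factor we use the exponential weights of \cite{Davies}. Let $\psi$ be Lipschitz and $u=P_tf$. By Lemma \ref{L:IMS},
$$
\frac d{dt}\|e^\psi u\|_2^2=-2\cE(u,e^{2\psi}u)\le C[\psi]_1^2\|e^\psi u\|_2^2 .
$$
Take $\psi=\xi\rho(x,\cdot)$ and optimize over $\xi\ge0$. For $0<a\le1$, the mean of $p_t$ over $B(x,a\sqrt t)\times B(y,a\sqrt t)$ is then at most $Ca^{-2}t^{-1}e^{-c\rho^2(x,y)/t}$ in absolute value. By \eqref{ondiag},
$$
|p_t(x,y)|\le Ct^{-1}\big(a^\beta+a^{-2}e^{-c\rho^2(x,y)/t}\big).
$$
The choice $a=e^{-c\rho^2(x,y)/(3t)}$ proves \eqref{G} for $t\le1$. A geometric mean of \eqref{ondiag} and \eqref{G}, with weights $\alpha/\beta$ and $1-\alpha/\beta$, proves \eqref{H} for $t\le1$.

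The operator $P_1$ is compact and the kernel of $L$ consists of the constants. Hence $L$ has a spectral gap. For $t\ge1$, the formula $p_t(x,y)=\langle P_{t-1/2}k_{1/4,x},k_{1/4,y}\rangle$ shows that $p_t$ is bounded and $[p_t(x,\cdot)]_\beta\le Ce^{-ct}$. This gives \eqref{G} and \eqref{H} for $t\ge1$. Finally, \eqref{M} follows from $L1=0$.
\end{proof}

\textit{End of the proof of Theorem} \ref{Th:op}. It remains to prove (b) and (c). We may assume that $\varepsilon$ is small in terms of $\beta$.

\smallskip
\emph{Part} (b). Extend $g^\circ$ to $\bD\setminus K$ by applying $H$ in every cell, and call the result $u$. It is square integrable, as in the proof of Lemma \ref{L:hol}. Let $\zeta$ be smooth, compactly supported in the interior of $\bD$, and equal to $1$ near $\{|z|\le e^{-3}\}$. Put $f_1=\zeta u$. Then $Q_*(f_1)=0$ and $Q_w(f_1)=0$ for $|w|\ge1$. For $h\in W$ we have $T(u,\zeta h)=0$, and so
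$$
\cE(f_1,h)=T(\zeta u,h)=\int A\nabla\zeta\cdot(u\nabla h-h\nabla u)\,d\mu .
$$
The function $u$ is smooth near the support of $\nabla\zeta$. Integration by parts shows that $f_1\in\Dom(L)$.

Recall that $\ell=\lfloor s\rfloor\ge2$. On functions of mean zero, $L^{1-\ell/2}$ is bounded and has dense range. So for any $\eta>0$ there is a Lipschitz function $F$ of mean zero such that $f:=L^{-\ell/2}F$ satisfies $\|L(f-f_1)\|_2\le\eta$. Then $\|f\|_{\dot\cH^s(L)}<\infty$, and $f\in C^\beta$ by Lemma \ref{L:hol}. By the spectral gap, $\cE(f-f_1)\le C\eta^2$. By \eqref{Qw}, $Q_w(f)^{1/2}\le C\eta\lambda^{|w|}$ for $|w|\ge1$.

We claim that, for small $\eta$, the traces of $f$ satisfy
\begin{equation}\label{ind}
E(g_w)^{1/2}\le V(g_w),\qquad V(g_w)\ge(\theta/2)^{|w|},\qquad|w|\ge1 .
\end{equation}
For $|w|=1$, the traces of $f_1$ satisfy both inequalities strictly, by \eqref{contr} and $\|g^\circ\|\le\sqrt2$. Hence so do those of $f$. If \eqref{ind} holds for $w$, then \eqref{contr} and $\lambda\le\theta/2$ give
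$$
\Big(E(g_{wi})+\big(V(g_{wi})-\theta V(g_w)\big)^2\Big)^{1/2}\le\frac{\sqrt2}4\theta V(g_w)+C\eta\lambda^{|w|}\le\frac\theta2V(g_w).
$$
This implies \eqref{ind} for $wi$.

By \eqref{ind}, each of the $N^k$ circles $\partial\bD_w$ with $|w|=k$ contains points $x,y$ with $|f(x)-f(y)|\ge(\theta/2)^k$. We have $\rho(x,y)\le4\lambda^k$ and $B(x,2\rho(x,y))\subset S_w(10\bD)$, so these balls are disjoint. By \eqref{par}, $f$ is $(\beta+\varepsilon,\nu-\varepsilon)$-rough. For small $c>0$, the function $(4\pi)^{-1}+cf$ is the required density, after enlarging $\Lambda$.

\smallskip
\emph{Part} (c). In case $(+)$ we have $N\theta^2=1/4$. For $f\in W$, \eqref{rec} gives
$$
\sum_i\|g_{wi}\|^2\le\tfrac12\|g_w\|^2+CQ_w(f),
$$
and therefore $\sum_w\|g_w\|^2<\infty$. The last sum in \eqref{tele} tends to zero, so $\cE(f)=\int_{\bS^2\setminus K}A\nabla f\cdot\nabla f\,d\mu$. Conversely $Q_w(f)\le C\|\nabla f\|_{\bL^2(\Omega_w)}^2$, so $W=H^1(\bS^2\setminus K)$. The Beurling--Deny criterion gives $p_t\ge0$.

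In case $(-)$ let $f$ be the density from (b), and let $\gamma=\beta+\varepsilon$. Each pair $(x_j,y_j)$ at scale $h$ gives a product of two balls of radius $ch^{\gamma/\beta}$ on which $|\delta f|\ge ch^\gamma$. These products are disjoint, so
$$
\iint_{\rho(x,y)\le Ch}|\delta f|^2\,d\mu\,d\mu\ge c\,h^{-2+\varepsilon+2\gamma+4\gamma/\beta},\qquad h=\lambda^k .
$$
The exponent tends to $2+2\beta<4$ as $\varepsilon\to0$. For small $\varepsilon$ this violates \eqref{mod}, so $p_t$ cannot be non-negative for all $t$. The set of $t$ with $p_t\ge0$ is closed in $(0,\infty)$ and stable under addition. If it accumulated at $0$, it would be all of $(0,\infty)$. Hence $p_t$ takes negative values for every sufficiently small $t$. \qed

\begin{thebibliography}{99}

\bibitem[Aronson(1967)]{Aronson}
Aronson, D. G. (1967), `Bounds for the fundamental solution of a parabolic equation', \textit{Bull. Amer. Math. Soc.}, 73, 890--896.

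\bibitem[Baldi et al.(2009)]{BKMP}
Baldi, P., Kerkyacharian, G., Marinucci, D., and Picard, D. (2009), `Adaptive density estimation for directional data using needlets', \textit{Ann. Statist.}, 37, 3362--3395.

\bibitem[Berenfeld and Hoffmann(2021)]{BH}
Berenfeld, C., and Hoffmann, M. (2021), `Density estimation on an unknown submanifold', \textit{Electron. J. Stat.}, 15, 2179--2223.

\bibitem[Bernicot et al.(2016)]{BCF}
Bernicot, F., Coulhon, T., and Frey, D. (2016), `Gaussian heat kernel bounds through elliptic Moser iteration', \textit{J. Math. Pures Appl.}, 106, 995--1037.

\bibitem[Bertin and Klutchnikoff(2026)]{BK}
Bertin, K., and Klutchnikoff, N. (2026), `A minimax theory for pointwise density estimation on geometrically complex domains', arXiv:2611.38359.

\bibitem[Camar-Eddine and Seppecher(2002)]{CS02}
Camar-Eddine, M., and Seppecher, P. (2002), `Closure of the set of diffusion functionals with respect to the Mosco-convergence', \textit{Math. Models Methods Appl. Sci.}, 12, 1153--1176.

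\bibitem[Camar-Eddine and Seppecher(2003)]{CS03}
Camar-Eddine, M., and Seppecher, P. (2003), `Determination of the closure of the set of elasticity functionals', \textit{Arch. Ration. Mech. Anal.}, 170, 211--245.

\bibitem[Castillo et al.(2014)]{CaKPi}
Castillo, I., Kerkyacharian, G., and Picard, D. (2014), `Thomas Bayes' walk on manifolds', \textit{Probab. Theory Related Fields}, 158, 665--710.

\bibitem[Cleanthous et al.(2020)]{CGKPP}
Cleanthous, G., Georgiadis, A. G., Kerkyacharian, G., Petrushev, P., and Picard, D. (2020), `Kernel and wavelet density estimators on manifolds and more general metric spaces', \textit{Bernoulli}, 26, 1832--1862.

\bibitem[Cleanthous et al.(2022)]{CGP}
Cleanthous, G., Georgiadis, A. G., and Porcu, E. (2022), `Oracle inequalities and upper bounds for kernel density estimators on manifolds and more general metric spaces', \textit{J. Nonparametr. Stat.}, 34, 734--757.

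\bibitem[Cleanthous et al.(2023)]{CGW}
Cleanthous, G., Georgiadis, A. G., and White, P. A. (2023), `Pointwise density estimation on metric spaces and applications in seismology', arXiv:2304.00085.

\bibitem[Coulhon(2003)]{Coulhon}
Coulhon, T. (2003), `Off-diagonal heat kernel lower bounds without Poincar\'e', \textit{J. London Math. Soc.}, 68, 795--816.

\bibitem[Coulhon et al.(2012)]{CKP}
Coulhon, T., Kerkyacharian, G., and Petrushev, P. (2012), `Heat kernel generated frames in the setting of Dirichlet spaces', \textit{J. Fourier Anal. Appl.}, 18, 995--1066.

\bibitem[Davies(1989)]{Davies}
Davies, E. B. (1989), \textit{Heat Kernels and Spectral Theory}, Cambridge University Press.

\bibitem[Donoho et al.(1996)]{DJKP}
Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996), `Density estimation by wavelet thresholding', \textit{Ann. Statist.}, 24, 508--539.

\bibitem[Gilbarg and Trudinger(2001)]{GT}
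Gilbarg, D., and Trudinger, N. S. (2001), \textit{Elliptic Partial Differential Equations of Second Order}, Springer.

\bibitem[Hall et al.(1987)]{HWC}
Hall, P., Watson, G. S., and Cabrera, J. (1987), `Kernel density estimation with spherical data', \textit{Biometrika}, 74, 751--762.

\bibitem[Kerkyacharian and Petrushev(2015)]{KP}
Kerkyacharian, G., and Petrushev, P. (2015), `Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces', \textit{Trans. Amer. Math. Soc.}, 367, 121--189.

\bibitem[Kigami(2001)]{Kigami}
Kigami, J. (2001), \textit{Analysis on Fractals}, Cambridge University Press.

\bibitem[Klopp and Noskov(2026)]{KN}
Klopp, O., and Noskov, F. (2026), `Density estimation on compact manifolds under intrinsic spectral block variation', arXiv:2608.12637.

\bibitem[Kostenko et al.(2019)]{KMN}
Kostenko, A., Mugnolo, D., and Nicolussi, N. (2019), `Self-adjoint and Markovian extensions of infinite quantum graphs', arXiv:1911.04735.

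\bibitem[Lindstr{\o}m(1990)]{Lind}
Lindstr{\o}m, T. (1990), `Brownian motion on nested fractals', \textit{Mem. Amer. Math. Soc.}, 83, no. 420.

\bibitem[Nash(1958)]{Nash}
Nash, J. (1958), `Continuity of solutions of parabolic and elliptic equations', \textit{Amer. J. Math.}, 80, 931--954.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009), \textit{Introduction to Nonparametric Estimation}, Springer.

\bibitem[Young(1936)]{Young}
Young, L. C. (1936), `An inequality of the H\"older type, connected with Stieltjes integration', \textit{Acta Math.}, 67, 251--282.

\end{thebibliography}
\end{document}
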